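# On the Necessity of a Hilbert Norm for Finite Proximal Termination under Local Metric Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiba and Zălinescu showed that, for a convex inequality which is metrically regular on bounded sets of a reflexive space, one sufficiently long proximal step reaches the admissible set. When this set is bounded, steps of any lengths with infinite sum also reach it, after finitely many iterations. We determine the uniformly convex and uniformly smooth Banach spaces in which metric regularity at each admissible point is enough for the latter conclusion: they are the finite dimensional spaces and the Hilbert spaces. In every other space of this class, and for any prescribed step lengths with infinite sum, we construct a Lipschitz convex constraint with a bounded admissible set, metrically regular at every admissible point, which has a proximal sequence without any norm convergent subsequence.

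*Keywords:* Convex function, constraint qualification, metric regularity, duality mapping, proximal point algorithm, inner product space

*2020 Mathematics Subject Classification:* 90C25, 46C15, 47J25

## 1. Introduction

Let $h$ be a proper lower semicontinuous convex function on a reflexive Banach space $X$, and assume that the admissible set
$$C:=\{x\in X\mid h(x)\le 0\}$$
is nonempty. Write $h_+:=\max\{h,0\}$, $d_C$ for the distance to $C$, and $U_X$ for the closed unit ball. Two of the constraint qualifications studied by Tiba and Zălinescu [17] are metric regularity on bounded sets,
$$\forall\, r>0,\ \exists\,\gamma>0,\ \forall\, y\in rU_X\ :\ h_+(y)\ge\gamma\, d_C(y),\tag{MRB}$$
and metric regularity at every point,
$$\forall\, x\in C,\ \exists\, r,\gamma>0,\ \forall\, y\in x+rU_X\ :\ h_+(y)\ge\gamma\, d_C(y).\tag{MR}$$
Both yield Lagrange multipliers for continuous convex objectives. They are equivalent in finite dimensions [17, Prop. 3.2], and the reflexive case is left open in [17, Remark 3.3].

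Under (MRB), it is proved in [17, Prop. 2.9] that the solutions $x$ of $0\in F(x-y)+\lambda\partial h(x)$ belong to $C$ when $\lambda$ exceeds a threshold depending on $y$. Here $F$ is the duality mapping of $X$. As the threshold is not known in advance, it is natural to repeat the step:
$$0\in F(x_n-x_{n-1})+\lambda_n\partial h(x_n)\quad(n\ge1),\qquad \lambda_n>0,\quad \sum\nolimits_n\lambda_n=\infty.\tag{PP}$$
We say that $(x_n)$ *terminates* if some $x_n$ belongs to $C$; all subsequent terms then do too. If $C$ is bounded, (MRB) forces termination in every reflexive space.

Our purpose is to find out how far (MRB) can be replaced by (MR) in this statement. An elementary example shows that the two conditions differ already in $\ell_2$, so one might expect the replacement to be possible only in finite dimensions. The answer is different (Theorem 3.1):

> *Let $X$ be uniformly convex and uniformly smooth. Then (MR) forces termination for all constraints with bounded admissible set if and only if $X$ is finite dimensional or its norm is induced by an inner product.*

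Thus the replacement is impossible in $\ell_p$, $L^p(0,1)$ and $W^{1,p}(0,1)$ for $1<p<\infty$, $p\ne2$. It is also impossible in $\ell_p^2\oplus_2\ell_2$, whose norm differs from that of $\ell_2$ on two coordinates only, and by as little as one wishes.

Finite termination under sharp growth goes back to Rockafellar [16] and Ferris [11]. The local and bounded variants of sharp growth are compared by Burke and Deng [8]. In Hilbert spaces, norm convergence of Fejér monotone methods is usually derived from regularity on bounded sets, as in Bauschke and Borwein [3]. Without regularity it may fail, by the examples of Baillon [2], Güler [12] and Hundal [13]; see Bauschke and Tung [5] for a recent family. All these examples are set in a Hilbert space, where Proposition 2.2 below excludes such behaviour of (PP) under (MR). We know of no earlier example of non-termination under (MR).

Section 2 contains the sufficient conditions, whose proofs are short. Section 3 is devoted to the counterexamples.

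## 2. Metric regularity conditions and finite termination

All spaces are real. We denote by $\Gamma(X)$ the class of proper lower semicontinuous convex functions on $X$, and $F:=\partial(\frac12\|\cdot\|^2)$. The set $C$ is always assumed nonempty. If $X$ is reflexive, (PP) has a solution for every $x_0$, which is unique if $X$ is strictly convex.

The first result adapts the classical argument for sharp minima (compare [11]).

**Proposition 2.1.** *Let $X$ be reflexive, $h\in\Gamma(X)$, and let $(x_n)$ satisfy (PP).*

*(i) If $C$ is bounded and (MRB) holds, then $(x_n)$ terminates.*

*(ii) If (MR) holds and $(x_n)$ has a norm convergent subsequence, then $(x_n)$ terminates.*

**Proof.** Suppose that $h(x_n)>0$ for all $n$. Take $x_n^*\in\partial h(x_n)$ with $\lambda_nx_n^*\in F(x_{n-1}-x_n)$. For $n\ge2$,
$$\lambda_n\|x_n^*\|^2\le h(x_{n-1})-h(x_n)\le\langle x_{n-1}-x_n,x_{n-1}^*\rangle\le\lambda_n\|x_n^*\|\,\|x_{n-1}^*\|.$$
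So $(\|x_n^*\|)$ is nonincreasing and $\sum\lambda_n\|x_n^*\|^2<\infty$. Using also the subgradient inequality at the points of $C$, we get
$$\|x_n^*\|\to0,\qquad 0<h(x_n)\le\|x_n^*\|\,d_C(x_n).\tag{1}$$

(i) Let $C\subset rU_X$, and let $\gamma$ correspond to $r+1$ in (MRB). Let $c$ be a point of $C$ nearest to $x_n$, and put $t:=\min\{1,1/d_C(x_n)\}$ and $y:=c+t(x_n-c)$. Then $\gamma t\,d_C(x_n)=\gamma d_C(y)\le h(y)\le t\,h(x_n)$, which contradicts (1).

(ii) By (1) and lower semicontinuity, the limit of the subsequence lies in $C$. Metric regularity at this point contradicts (1). □

In a Hilbert space the convergence needed in (ii) is automatic. The argument is related to the known convergence of the projections of a Fejér monotone sequence onto its target set (see [4, Fact 2.1]).

**Proposition 2.2.** *Let $X$ be a Hilbert space and let $h\in\Gamma(X)$ satisfy (MR). Then every sequence satisfying (PP) terminates, whether or not $C$ is bounded.*

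**Proof.** Suppose the contrary. For $c\in C$ we have $\langle x_n-c,x_{n-1}-x_n\rangle\ge\lambda_nh(x_n)>0$, so $(\|x_n-c\|)$ is nonincreasing. Hence $(x_n)$ is bounded, and $h(x_n)\to0$ by (1). Some subsequence converges weakly to a point of $C$, which we may take to be $0$.

Let $\rho:=\lim\|x_n\|$. Letting $k\to\infty$ along this subsequence in $\|x_k-c\|^2\le\|x_n-c\|^2$, we obtain
$$2\langle x_n,c\rangle\le\|x_n\|^2-\rho^2\qquad\forall\, c\in C,\ \forall\, n.\tag{2}$$
Fix $t\in\,]0,1]$ so small that all the points $tx_n$ lie in the ball given by (MR) at $0$. Since $h(tx_n)\le t\,h(x_n)\to0$, there are $c_n\in C$ with $\|c_n-tx_n\|\to0$. Taking $c=c_n$ in (2) gives $2t\rho^2\le0$. Thus $x_n\to0$ in norm, and Proposition 2.1(ii) yields a contradiction. □

Proposition 2.2 cannot be reduced to Proposition 2.1(i), even for bounded $C$. This is shown by the next example, for which we claim no novelty.

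**Example 2.3.** In $\ell_2$, with unit vectors $e_n$, let
$$h(x):=\max\Big\{0,\ \|x\|-2,\ \sup\nolimits_{n\ge1} n^{-1}(\langle x,e_n\rangle-1)\Big\}.$$
Near any point, all but finitely many terms of the supremum are negative. So $h$ is locally the positive part of a continuous convex function which is negative at $0$, and (MR) follows from Robinson's estimate [15]. But $h(2e_n)=1/n$ and $d_C(2e_n)\ge1$, so (MRB) fails.

## 3. Necessity of the Hilbert norm

**Theorem 3.1.** *Let $X$ be a uniformly convex and uniformly smooth Banach space, and fix $\lambda_n>0$ with $\sum\lambda_n=\infty$. The following are equivalent:*

*(i) $X$ is finite dimensional, or its norm is induced by an inner product;*

*(ii) for every $h\in\Gamma(X)$ satisfying (MR), with $C$ nonempty and bounded, every sequence satisfying (PP) terminates.*

*If (i) fails, there is a nonnegative $1$-Lipschitz convex function $h$ satisfying (MR), with $C$ nonempty and bounded, for which (PP) has a bounded solution without any norm convergent subsequence.*

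Throughout this section $X$ is uniformly convex and uniformly smooth. We use the following standard facts (see [18, Sect. 3.7]). The mapping $F$ is a homeomorphism of $X$ onto $X^*$, it is uniformly continuous on bounded sets, and $F(tx)=tF(x)$ for $t\in\mathbb R$. Moreover, for $R,\varepsilon>0$ there is $c(R,\varepsilon)>0$ such that
$$\tfrac12\|x+y\|^2-\tfrac12\|x\|^2-\langle y,F(x)\rangle\ge c(R,\varepsilon)\|y\|\qquad\text{if }\|x\|\le R,\ \|y\|\ge\varepsilon.\tag{3}$$
Following Day [9], we select vectors by the Borsuk–Ulam theorem: finitely many odd continuous real functions on the unit sphere of an infinite dimensional normed space have a common zero.

### 3.1. From polygonal lines to constraints

We first reduce the problem to finding a suitable polygonal line. Building a convex function around prescribed level sets or a prescribed curve is a known device; see [6, 10]. The additional condition (5) below is what produces (MR).

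**Proposition 3.2.** *Let $(p_k)_{k\ge0}\subset X$ be bounded, with closed convex hull $K$, and put $v_k:=F(p_k-p_{k+1})$. Assume that*
$$\delta_k:=\inf_{j\ge k+2}\langle p_{k+1}-p_j,v_k\rangle>0\qquad\forall\, k.\tag{4}$$
*Assume also that there are $\mu_k>0$ and a bounded sequence $(\chi_k)\subset X^*$, converging to $0$ pointwise on $K$, such that*
$$\langle p_j-p_{k+1},v_k\rangle\le\mu_k(\langle p_j,\chi_k\rangle-1)\qquad\forall\, j,k.\tag{5}$$
*Then, for any $\lambda_n>0$ with $\sum\lambda_n=\infty$, there is a nonnegative $1$-Lipschitz convex function $h$ satisfying (MR), with $\emptyset\ne C\subset K$, such that the solution of (PP) starting at $p_0$ stays in $K\setminus C$.*

**Proof.** For integers $0=n_0<n_1<\cdots$ put
$$w_k:=(\lambda_{n_k+1}+\dots+\lambda_{n_{k+1}})^{-1},\qquad\alpha_k:=w_k\|v_k\|^2>0.$$
Choose $n_{k+1}$ recursively so large that $w_k\|v_k\|\le1$ and, for $k\ge1$,
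$$2\alpha_k\le\alpha_{k-1},\qquad 4\alpha_k\le w_{k-1}\min\{\delta_{k-1},\mu_{k-1}\},\qquad w_k\|v_k\|\operatorname{diam}K\le\alpha_{k-1}.$$
Then $\beta_k:=\sum_{j\ge k}\alpha_j$ satisfies $\beta_{k+1}\le\frac12w_k\min\{\delta_k,\mu_k\}$. Define
$$f_k(x):=\beta_{k+1}+w_k\langle x-p_{k+1},v_k\rangle,\qquad h:=\max\{d_K,\ \sup\nolimits_kf_k\}.$$
We have $f_k(p_k)=\beta_k$ and $f_k(p_{k+1})=\beta_{k+1}$, while
$$f_k(p_j)\le-\tfrac12w_k\delta_k\quad(j\ge k+2),\qquad f_k(p_j)\le\beta_{k+1}+\alpha_{k-1}\le\beta_j\quad(j<k).$$
Hence $h(p_j)=\beta_j$, and $h$ is finite, convex and $1$-Lipschitz. By convexity, $h=f_k>0$ on $[p_k,p_{k+1}]$, so $w_kv_k$ is a subgradient of $h$ along this segment. Therefore the points
$$x_n:=p_k-w_k(\lambda_{n_k+1}+\dots+\lambda_n)(p_k-p_{k+1})\qquad(n_k\le n\le n_{k+1})$$
satisfy (PP) and belong to $K\setminus C$. If $\widehat x$ is a weak cluster point of $(p_j)$, then $\widehat x\in K$ and $f_k(\widehat x)<0$ for all $k$. In particular $\widehat x\in C$.

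To prove (MR), fix $x\in C$. By (5), $f_k\le w_k\mu_k(\chi_k-\frac12)$ on $K$. Since $(\chi_k)$ is bounded and $\langle x,\chi_k\rangle\to0$, there are $r>0$ and $N$ such that $f_k\le0$ on $K\cap(x+rU_X)$ for all $k>N$. Put $\sigma:=\min_{k\le N}(-f_k(\widehat x))>0$.

Given $y\in X$, let $y'$ be its nearest point in $K$. Then $\|y-y'\|\le h(y)$ and $f_k(y')\le2h(y)$. So the point
$$y'':=\frac{\sigma y'+2h(y)\widehat x}{\sigma+2h(y)}\in K$$
satisfies $f_k(y'')\le0$ for $k\le N$, and
$$\|y-y''\|\le(1+2\sigma^{-1}\operatorname{diam}K)\,h(y).$$
For $y$ near $x$ we have $y''\in x+rU_X$, and then $y''\in C$. □

In some spaces a suitable line can be written down at once.

**Example 3.3.** In $\ell_4$, with unit vectors $(e_k)_{k\ge0}$, take
$$p_k:=2e_k+4e_{k+1}+3e_{k+2}+2e_{k+3}+e_{k+4}.$$
Then $v_k$ is a positive multiple of the functional $\chi_k$ with entries $\frac16(8,8,-1,-1,-1,-1)$ in the positions $k,\dots,k+5$. We have $\langle p_{k+1},\chi_k\rangle=1$, and $\langle p_j,\chi_k\rangle\le0$ for $j\ge k+2$. So (4) and (5) hold.

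This example uses a non-Euclidean feature of the norm in each new group of coordinates. The general construction has to work with a single such feature, located in a finite dimensional subspace.

### 3.2. A line whose edges are sums of admissible steps

We first build a line whose edges are positive combinations of several vectors $d$, where each $F(d)$ satisfies inequalities like (4) and (5). As in [2, 13], the line turns successively from each coordinate axis to the next one. We begin with its model.

Denote by $r\cdot u$ the usual scalar product of finitely supported sequences, and by $|r|$ the sum of the moduli of the coordinates. The plane $E_n$ of the coordinates $n,n+1$ is identified with $\mathbb R^2$. Put
$$s(\theta):=(\cos\theta,\sin\theta),\qquad u(\theta):=(\sin\theta,-\cos\theta).$$

**Proposition 3.4.** *Let $k:[0,\pi]\to[-\sqrt3,\sqrt3]$ be Riemann integrable, with $\int_0^{\pi/2}k=0$. Assume that $\beta:=u-ks$ satisfies $\beta_1\ge0$ on $]0,\pi[$ and $\beta_2\le0$ on $]0,\pi/2[$. Then there are vectors $r_i$ $(i\ge0)$ with nonnegative coordinates and $1/50\le|r_i|\le50$, nondecreasing integers $n(i)\to\infty$, and angles $\vartheta_i\in\,]0,\pi[$ with the following properties.*

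*The points $r_i,r_{i+1}$ lie in $E_{n(i)}$. If $u_i:=u(\vartheta_i)$ and $\beta(\vartheta_i)$ are regarded as vectors of this plane, and $a_i:=r_{i+1}\cdot u_i$, then*
$$r_i-r_{i+1}=\sigma_i\beta(\vartheta_i),\qquad 0<\sigma_i=(r_i-r_{i+1})\cdot u_i\le2a_i,\tag{6}$$
$$0<\delta_i:=\inf_{j\ge i+2}(r_{i+1}-r_j)\cdot u_i\le a_i.\tag{7}$$

**Proof.** We construct one quarter turn $r^0,\dots,r^M$ in $\mathbb R^2$. Let $r^0:=(1,0)$, $\vartheta^0:=\arctan2$ and $r^1:=r^0-\sigma\beta(\vartheta^0)$, with $\sigma>0$ small. Then (6) holds for this edge. The first coordinate decreases strictly along it, because $\beta_1(\vartheta^0)=(2-k(\vartheta^0))\cos\vartheta^0>0$. Write $r^1=\rho_1s(\theta_1)$, where $\theta_1\ge0$ is small.

For a large $M$, put
$$\Delta:=\frac{\pi/2-\theta_1}{M-1},\qquad\theta_j:=\theta_1+(j-1)\Delta,\qquad\vartheta^j:=\theta_j+2\Delta\qquad(j\ge1).$$
For $1\le j<M$ define $r^{j+1}:=\rho_{j+1}s(\theta_{j+1})$ by
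$$\frac{\rho_{j+1}}{\rho_j}=\frac{\cos2\Delta+k(\vartheta^j)\sin2\Delta}{\cos\Delta+k(\vartheta^j)\sin\Delta}=\exp\big(k(\vartheta^j)\Delta+O(\Delta^2)\big).$$
This says that $r^j-r^{j+1}$ is orthogonal to $(s+ku)(\vartheta^j)$, that is, parallel to $\beta(\vartheta^j)$. Since
$$r^j\cdot u(\vartheta^j)=\rho_j\sin2\Delta,\qquad r^{j+1}\cdot u(\vartheta^j)=\rho_{j+1}\sin\Delta,\qquad\beta\cdot u=1,$$
relation (6) holds for small $\Delta$. As $\beta_1\ge0$, the first coordinate never increases.

When $\Delta\to0$, $\log\rho_M$ tends to $\log\rho_1+\int_{\theta_1}^{\pi/2}k$, and this tends to $0$ with $\sigma$. So $|\log\rho_M|$ can be made arbitrarily small, with $|\log\rho_j|<3$ for all $j$.

Place in $E_n$ $(n\ge1)$ such a turn with $|\log\rho_M|\le2^{-n-1}$, rescaled so that it starts where the preceding one ends. Number all the vertices consecutively. Their Euclidean norms lie in $[e^{-7/2},e^{7/2}]$, which gives the bounds on $|r_i|$.

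Since $r_j\cdot u_i=0$ for large $j$, for (7) it suffices to check that $r_j\cdot u_i<a_i$ for each $j\ge i+2$. There are three cases.

- *First edge of a turn.* Vertices of later turns give nonpositive values. At a vertex of the same turn, with first coordinate $x$ and angle $\theta<\pi/2$, the value is $x(\sin\vartheta^0-\cos\vartheta^0\tan\theta)$. Here $x$ does not increase and $\theta$ increases strictly.
- *Edges with $1\le j\le M-2$.* Here $\vartheta^j=\theta_{j+2}\le\pi/2$, so all the values in question are nonpositive.
- *Last edge of the turn in $E_n$.* Here $u_i=(\cos\Delta,\sin\Delta)$. From the end of this edge on, the coordinate $n$ vanishes. The coordinate $n+1$ decreases strictly on the next edge and never increases afterwards. □

The next proposition is the only place where we use that the norm is not Hilbertian.

**Proposition 3.5.** *Let $X$ be separable and infinite dimensional, and assume that its norm is not induced by an inner product. Then there exist a closed subspace $Y$ of infinite codimension, a bounded sequence $(q_i)_{i\ge0}\subset Y$, an integer $m$, vectors $d_{il}\in Y\cap U_X$ and numbers $t_{il}>0$ with*
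$$q_i-q_{i+1}=\sum\nolimits_{l=1}^mt_{il}d_{il},\tag{8}$$
*as well as a weakly null sequence $(\chi_i)\subset X^*$, numbers $\mu_i>0$ and nonincreasing numbers $\gamma_i>0$, such that each $v=F(d_{il})$ satisfies*
$$\langle q_i-q_{i+1},v\rangle\ge\gamma_i,\qquad\langle q_{i+1}-q_j,v\rangle\ge\gamma_i\quad\forall\, j\ge i+2,\tag{9}$$
$$\langle q_j-q_{i+1},v\rangle\le\mu_i(\langle q_j,\chi_i\rangle-2)-\gamma_{\min\{i,j\}}\quad\forall\, j\ge0.\tag{10}$$

**Proof.** *Step 1: a closed cycle of steps.* We use a theorem of James [14] (see also [1]): a normed space of dimension at least three is an inner product space if, for each $z$, there is a closed hyperplane through $0$ all of whose points $d$ satisfy $\|d+tz\|\ge\|d\|$ for all $t\in\mathbb R$. Consequently there is a unit vector $z$ such that the function $d\mapsto\langle z,F(d)\rangle$ does not vanish identically on any such hyperplane.

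The open cone $S:=\{d\mid\langle z,F(d)\rangle>0\}$ contains $z$, and its convex hull is $X$. Otherwise some nonzero functional would be positive on $S$ and negative on $-S$, and its kernel would be a hyperplane of the excluded kind. So $-z$ is a positive combination of elements of $S$. We obtain $d_1=z,d_2,\dots,d_m$ and $\tau_l>0$ with
$$\sum\nolimits_l\tau_ld_l=0,\qquad\langle z,F(d_l)\rangle=1\quad(1\le l\le m).\tag{11}$$

*Step 2: coordinates.* Let $(y_j)$, $(y_j^*)$ and $(s_j)$ be dense in $X$, $X^*$ and $\mathbb R$. By the Borsuk–Ulam theorem, choose recursively unit vectors $e_n$, with $e_n^*:=F(e_n)$, such that for all $l$ and all $j<n$:

- $F(d_l)$, $e_j^*$ and $y_j^*$ vanish at $e_n$;
- $e_n^*$ vanishes at $d_l$, $e_j$ and $y_j$;
- $\|d_l+s_je_n\|=\|d_l-s_je_n\|$.

The sequences $(e_n)$ and $(e_n^*)$ are biorthogonal and weakly null.

As in the construction of spreading models [7], the theorems of Ramsey and Arzelà–Ascoli allow us to pass to a subsequence for which the limits
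$$\Phi_l(b):=\lim_{n\to\infty,\ n'>n}\ \tfrac12\|d_l+b_1e_n+b_2e_{n'}\|^2-\tfrac12\|d_l\|^2\qquad(b\in\mathbb R^2)\tag{12}$$
exist locally uniformly, together with the limits of the gradients. Each $\Phi_l$ is nonnegative, of class $C^1$, of superlinear growth, and strictly convex by (3). Moreover $\Phi_l(t,0)=\Phi_l(0,t)=:\varphi_l(t)$ is even and vanishes at $0$.

Since $(e_{n'})$ is weakly null, $\partial_2\Phi_l(t,0)=0$. We also have
$$\partial_1\Phi_l(0,t)=\lim_{n\to\infty,\ n'>n}\langle e_n,F(d_l+te_{n'})\rangle=0.$$
Indeed, by Mazur's theorem every tail of $(e_n)$ has finite convex combinations of arbitrarily small norm, and $n'$ can be taken beyond the indices involved. Thus $\Phi_l(b)\ge\max\{\varphi_l(b_1),\varphi_l(b_2)\}$.

Put $H:=\sum_l\tau_l\Phi_l^*$ and $\psi:=\sum_l\tau_l\varphi_l^*$, where the star denotes conjugation. Then $H$ is strictly convex and of class $C^1$, with minimum $H(0)=0$, and $\psi$ is even. Moreover,
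$$H(w)\ge\max\{\psi(w_1),\psi(w_2)\},\quad\text{with equality on the axes.}$$
In particular $w_1\partial_1H(w)\ge0$ and $w_2\partial_2H(w)\ge0$.

*Step 3: small level sets.* For $\eta>0$, the set $\{H\le\psi(\eta)\}$ is contained in $[-\eta,\eta]^2$, and its boundary passes through $(\pm\eta,0)$ and $(0,\pm\eta)$. Parametrize this boundary as $R_\eta(\theta)u(\theta)$ and put $k_\eta:=R_\eta'/R_\eta$. Then $\int_0^{\pi/2}k_\eta=0$, and on the boundary $\nabla H$ is a positive multiple of $u-k_\eta s$.

The distance $R_\eta(1+k_\eta^2)^{-1/2}$ from $0$ to the tangent line is at least $\eta/\sqrt2$, while $R_\eta\le\sqrt2\,\eta$. Hence $|k_\eta|\le\sqrt3$. By convexity, $\theta-\arctan k_\eta(\theta)$ is nondecreasing. Helly's selection theorem gives a sequence $\eta\to0$ along which $k_\eta$ converges pointwise on $[0,\pi]$. The limit $k$ has bounded variation and satisfies all the assumptions of Proposition 3.4. We take the objects provided by that proposition and put
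$$\nu_i:=\tfrac1{20}\min\{\sigma_i,\delta_i,1\}\le\tfrac1{20}a_i.$$

*Step 4: the scales.* Fix $i$. For $\eta$ in the above sequence let
$$\varepsilon_i:=R_\eta(\vartheta_i),\qquad\alpha_i:=\varepsilon_i\nu_i,\qquad b_{il}:=\nabla\Phi_l^*(\varepsilon_iu_i)\in E_{n(i)}.$$
Define $T_i>0$ by $T_i\sum_l\tau_lb_{il}=\sigma_i(u-k_\eta s)(\vartheta_i)$, and set
$$t_{i1}:=T_i\tau_1-\alpha_i,\qquad t_{il}:=T_i\tau_l\ \ (l\ge2),\qquad o_i:=\sum\nolimits_lt_{il}b_{il}-(r_i-r_{i+1}),$$
$$\omega_i:=\max\nolimits_l\ \sup\{\|F(d_l+y)-F(d_l)\|\mid\|y\|\le|b_{il}|\}.$$
As $\eta\to0$, the quantities $\varepsilon_i$, $b_{il}$, $o_i$ and $\omega_i$ tend to $0$, and $T_i\to\infty$. Starting from $\alpha_{-1}:=1$, we can therefore choose $\eta$ for $i=0,1,\dots$ successively so that $t_{i1}>0$, $|b_{il}|\le1$ and
$$\varepsilon_ia_i\le\alpha_{i-1},\qquad500\,\omega_i\le\alpha_{i-1},\qquad|o_i|\le2^{-i-1}\min\{\nu_0,\dots,\nu_i,1/3000\}.\tag{13}$$
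Then $\alpha_i\le\alpha_{i-1}/20$, $\sum_{j\ge i}\alpha_j\le2\alpha_i$ and $\sum_{j\ge i}|o_j|\le\min\{\nu_i,1/3000\}$.

These choices are not affected by passing to a further subsequence of $(e_n)$. We do so, discarding infinitely many terms, and relabel. We identify a finitely supported sequence with the corresponding combination of the $e_n$, and put $d_{il}:=d_l+b_{il}$. The subsequence can be chosen so that
$$|\langle e_n,F(d_{il})\rangle-\varepsilon_i\,e_n\cdot u_i|\le\alpha_i/50\qquad\forall\, n\ge n(i).\tag{14}$$
For $n=n(i)$ and $n=n(i)+1$, this follows from (12) and $\nabla\Phi_l(b_{il})=\varepsilon_iu_i$ once $e_{n(i)}$ is taken far enough along the sequence. For $n\ge n(i)+2$, the functional $F(d_{il})$ is already fixed when $e_n$ is selected, and we use weak convergence. Each term is subject to finitely many requirements only.

*Step 5: the line.* Let $Y$ be the closed span of the $d_l$ and the retained $e_n$. The discarded functionals $e_n^*$ vanish on $Y$, so $Y$ has infinite codimension. With $n=n(i)$, put
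$$q_i:=r_i+\sum_{j\ge i}(o_j-\alpha_jz),\qquad\chi_i:=1500(e_n^*+e_{n+1}^*+e_{n+2}^*),$$
$$\mu_i:=\varepsilon_ia_i/10,\qquad\gamma_i:=\alpha_i/2.$$
Then $\|q_i\|\le52$ and $\alpha_i\le\mu_i/2$, and (8) follows from (11).

Let $v=F(d_{il})$. We have $|\langle z,v\rangle|\le2$, and $|\langle e_n,v\rangle|\le2\varepsilon_i$ for $n\ge n(i)$. Together with (14), this gives
$$|\langle q_j,v\rangle-\varepsilon_i\,r_j\cdot u_i|\le\alpha_i+2\alpha_i+4\alpha_i=7\alpha_i\qquad\forall\, j\ge i.\tag{15}$$
Since $\varepsilon_i\min\{\sigma_i,\delta_i\}\ge20\alpha_i$, we obtain (9).

For (10), note that $\langle q_j,\chi_i\rangle\ge\langle r_j,\chi_i\rangle-\frac12\ge-\frac12$. We distinguish three cases.

- If $j\ge i$ and $n(j)\le n(i)+1$, then $\langle r_j,\chi_i\rangle\ge30$, so the right side of (10) is at least $27\mu_i$. By (6), (7) and (15), the left side is at most $2\varepsilon_ia_i+14\alpha_i\le27\mu_i$.
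- If $n(j)\ge n(i)+2$, the right side is at least $-3\mu_i$. As $r_j\cdot u_i=0$, the left side is at most $-\varepsilon_ia_i+14\alpha_i\le-3\mu_i$.
- If $j<i$, the right side is at least $-\frac52\mu_i-\frac12\alpha_j\ge-\frac34\alpha_j$, by (13). The left side is at most
$$\langle q_j-q_{i+1},F(d_l)\rangle+104\,\omega_i=-(\alpha_j+\dots+\alpha_i)+104\,\omega_i\le-\tfrac34\alpha_j.$$

Finally, the $d_{il}$ are bounded. Dividing $d_{il}$, $\gamma_i$ and $\mu_i$ by one large constant, and multiplying $t_{il}$ by it, we get $d_{il}\in U_X$. □

### 3.3. Separating the steps

One would like to replace each edge (8) by a fine zigzag in the directions $-d_{il}$. Such a zigzag nearly returns to its earlier positions and need not satisfy (4). To repair this, we tilt each small step slightly towards a new direction, and follow it by a much longer step in almost that direction. Uniform smoothness keeps the total of these extra displacements small.

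**Proposition 3.6.** *If objects as in the conclusion of Proposition 3.5 exist in $X$, then there is a sequence $(p_k)$ satisfying the assumptions of Proposition 3.2.*

**Proof.** Let $q:[0,\infty[\,\to Y$ be affine on each $[i,i+1]$, with $q(i)=q_i$. Since $(q_i)$ is bounded, there is an open set $V_i\subset2U_{X^*}$, containing $F(d_{i1}),\dots,F(d_{im})$, on which (9) and (10) hold with the numbers $\gamma$ halved. Fix $v_i^*\in V_i$. For $v\in V_i$ and $s\in[i,i+1]$ we have
$$\langle q(s)-q(s'),v\rangle\ge0\qquad\forall\, s'\ge s,\tag{16}$$
$$\langle q(s')-q(s),v\rangle\le\mu_i(\langle q(s'),\chi_i\rangle-2)-\tfrac12\gamma_{\min\{i,j\}+1}\qquad\forall\, s'\in[j,j+1].\tag{17}$$

*Step 1: parameters.* Choose the following positive sequences, in this order:

- nondecreasing $R_i\ge1+\sum_lt_{il}$;
- nonincreasing $\kappa_i\le1/3$ with $F(t_{il}d_{il}+3\kappa_iU_X)\subset t_{il}V_i$ for all $l$;
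- $\Lambda_i\ge1$ with $\Lambda_i\,c(R_i,\kappa_i)>2R_{i+1}^2$;
- $\theta_i$ with $32\theta_iR_{i+1}\le\kappa_{i+1}$ and $2\theta_i<c\big(1,\kappa_{i+1}/(64\Lambda_i)\big)$;
- $\varepsilon_i$ with $16\sum_{n\ge i}\varepsilon_n\le\gamma_{i+1}$ for all $i$, and $8\sup_i\|\chi_i\|\sum_n\varepsilon_n\le1$.

Let $L_i:=m(\Lambda_i+1)$, and let $\omega_i(\cdot)$ be the modulus of continuity of $F$ on $L_iU_X$. Choose strictly decreasing negative integer powers $\overline\rho_i$ of $2$, with $R_i\overline\rho_i$ nonincreasing, such that
$$(R_i+\Lambda_i+1)\overline\rho_i\le\varepsilon_i,\qquad2L_i\,\omega_i\big((\Lambda_i+1)\overline\rho_i\big)\le\varepsilon_i^2,\qquad8(\Lambda_i+2)\overline\rho_i\le\theta_i\mu_i.\tag{18}$$

Divide $[i,i+1]$ into intervals of length $\overline\rho_i$, and split the last one into intervals of lengths $\overline\rho_i/2,\overline\rho_i/4,\dots,\overline\rho_{i+1},\overline\rho_{i+1}$. List all the intervals from left to right, repeating each for $l=1,\dots,m$. If the $k$-th entry $(k\ge1)$ is $[s_k,s_k+\rho_k]\subset[i,i+1]$ with label $l$, put $i(k):=i$ and $y_k:=t_{il}d_{il}$. Then
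$$\rho_k/2\le\rho_{k+1}\le\rho_k,\qquad R_{i(k')}\rho_{k'}\le R_{i(k)+1}\rho_k\quad(k'\ge k).\tag{19}$$
By (8), the zigzag $z_k:=q_0-\sum_{j\le k}\rho_jy_j\in Y$ satisfies
$$\|z_k-q(s_k)\|\le(R_{i(k)}-1)\rho_k.\tag{20}$$
Put also
$$a_k:=(\kappa_{i(k)}+\Lambda_{i(k)})\rho_k+\kappa_{i(k+1)}\rho_{k+1}\le(\Lambda_{i(k)}+1)\rho_k.$$

*Step 2: the new directions.* We define recursively vectors $e_k,g_k,G_k$ and functionals $\xi_k,\eta_k$, starting from $e_0=G_0=0$. (These $e_k$ are unrelated to those of the preceding proof.) Let $i=i(k)$ and
$$y_k':=y_k+\kappa_ie_{k-1}-G_{k-1}/\rho_k,\qquad S_k:=\sum_{j<k,\ i(j)=i}a_je_j,$$
$$Z_k:=Y+\operatorname{span}\{e_1,\dots,e_{k-1}\}.$$
The annihilator $Z_k^\perp$ is infinite dimensional, and $F^{-1}$ is odd and continuous. So there is a unit vector $e_k$ with $F(e_k)\in Z_k^\perp$ at which the following functionals vanish:
$$F(y_k'),\qquad F(S_k),\qquad\xi_j,\ \eta_j,\ v^*_{i(j)}\quad(j<k).$$
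Let $g_k$ minimize $\frac12\|e_k+g\|^2-\theta_i\langle g,v_i^*\rangle$ over $g\in Z_k$, and put
$$G_k:=\Lambda_i\rho_kg_k,\qquad\xi_k:=F(y_k'+\kappa_ie_k),\qquad\eta_k:=F(e_k+g_k).$$

Comparison with $g=0$ gives $\frac12\|e_k+g_k\|^2-\frac12\le2\theta_i\|g_k\|$. By (3) and the choice of $\theta_i$, we get $\|g_k\|\le\kappa_{i+1}/(64\Lambda_i)$. Together with the optimality condition, this yields
$$\|G_k\|\le\kappa_{i+1}\rho_k/64,\qquad\eta_k=\theta_iv_i^*\ \text{on }Z_k,\qquad\|\eta_k\|\le2,\qquad\langle e_k,\eta_k\rangle\ge\tfrac12.\tag{21}$$
The bound on $G_{k-1}$ and (19) show that $\|y_k'+\kappa_ie_k-y_k\|\le3\kappa_i$. Using (3) and $\langle e_k,F(y_k')\rangle=0$, we obtain
$$\xi_k\in t_{il}V_i,\qquad\|\xi_k\|\le R_i,\qquad\langle e_k,\xi_k\rangle\ge c(R_i,\kappa_i).\tag{22}$$

With $B_k:=\sum_{1\le j<k}a_je_j$, define $p_0:=q_0$ and
$$p_{2k-1}:=z_k-B_k-\kappa_i\rho_ke_k,\qquad p_{2k}:=p_{2k-1}-\Lambda_i\rho_ke_k-G_k.$$
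We say that these two points have *index* $k$, and we give $p_0$ the index $1$. Then
$$p_{2k-2}-p_{2k-1}=\rho_k(y_k'+\kappa_ie_k),\qquad p_{2k-1}-p_{2k}=\Lambda_i\rho_k(e_k+g_k).$$
Up to positive factors, the functionals in Proposition 3.2 are therefore $\xi_k$ for the edge ending at $p_{2k-1}$, and $\eta_k$ for the edge ending at $p_{2k}$.

*Step 3: condition (4).* Let $p'$ be a vertex after $p_{2k-1}$, of index $k'\ge k$. Modulo the vectors $e_j$ with $j>k$, at which $\xi_k$ and $\eta_k$ vanish,
$$p_{2k-1}-p'=z_k-z_{k'}+G'+te_k,\qquad\text{where }G'\in\{0,G_{k'}\},\ t\ge\Lambda_i\rho_k.$$
By (16) and (19)–(22),
$$\langle p_{2k-1}-p',\xi_k\rangle\ge\rho_k\big(\Lambda_i\,c(R_i,\kappa_i)-2R_{i+1}^2\big)>0.$$
If $p'$ comes after $p_{2k}$, then, modulo the same vectors,
$$p_{2k}-p'=z_k-z_{k'}+G'-G_k+\kappa_{i(k+1)}\rho_{k+1}e_k.$$
Hence, by (16) and (19)–(21),
$$\langle p_{2k}-p',\eta_k\rangle\ge-4\theta_iR_{i+1}\rho_k-\tfrac1{16}\kappa_{i+1}\rho_k+\tfrac14\kappa_{i+1}\rho_k\ge\tfrac1{16}\kappa_{i+1}\rho_k.$$
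Both bounds are independent of $p'$, which proves (4).

*Step 4: condition (5).* The numbers $a_k$ with $i(k)=i$ have sum at most $L_i$. Since $\langle e_k,F(S_k)\rangle=0$,
$$\tfrac12\|S_k+a_ke_k\|^2-\tfrac12\|S_k\|^2\le a_k\langle e_k,F(S_k+a_ke_k)\rangle\le a_k\,\omega_i(a_k).$$
By (18), every partial sum of the vectors $a_ke_k$ with $i(k)=i$ has norm at most $\varepsilon_i$. Also, by (18), (20) and (21), a vertex $p$ of index $k$ satisfies $\|p-q(s_k)+B_k\|\le\varepsilon_{i(k)}$.

Let $p,p'$ be any vertices, of indices $k,k'$, and put $i:=i(k)$, $j:=i(k')$. The preceding estimates give
$$\|p'-q(s_{k'})\|\le4\sum_{n\ge0}\varepsilon_n,\qquad\|(p'-p)-(q(s_{k'})-q(s_k))\|\le4\sum_{n\ge\min\{i,j\}}\varepsilon_n.$$
In particular the vertices are bounded. From (17) and the choice of $(\varepsilon_n)$,
$$\langle p'-p,v\rangle\le\mu_i\big(\langle p',\chi_i\rangle-\tfrac32\big)\qquad\forall\, v\in V_i.\tag{23}$$
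By (22), this proves (5) for the edge ending at $p_{2k-1}$, with the functional $\chi_{i(k)}$.

Now take $p=p_{2k}$. The functional $\eta_k-\theta_iv_i^*$ has norm at most $4$. It vanishes on $Y$, at $e_n$ for $n\ne k$, and at $G_n$ for $n\le k$. Modulo these vectors, $p'-p$ consists of a multiple of $e_k$ of norm at most $a_k$, and possibly a term $-G_{k'}$ with $k'>k$, of norm at most $\rho_k$. Thus, by (18),
$$\langle p'-p,\eta_k-\theta_iv_i^*\rangle\le4(\Lambda_i+2)\rho_k\le\tfrac12\theta_i\mu_i.$$
Adding $\theta_i$ times (23), with $v=v_i^*$, we obtain
$$\langle p'-p,\eta_k\rangle\le\theta_i\mu_i(\langle p',\chi_i\rangle-1).$$
This is (5) for the edge ending at $p_{2k}$. Since $i(k)\to\infty$, the sequence $(\chi_{i(k)})$ is weakly null. □

**Proof of Theorem 3.1.** If $X$ is finite dimensional, (MR) implies (MRB) by [17, Prop. 3.2], and Proposition 2.1(i) applies. If $X$ is a Hilbert space, Proposition 2.2 applies. So (i) implies (ii).

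Assume that (i) fails. Take a closed separable infinite dimensional subspace $X_0$ containing two vectors which violate the parallelogram law. Propositions 3.5 and 3.6 give a sequence $(p_k)$ satisfying the assumptions of Proposition 3.2 in $X_0$. The duality mapping of $X_0$ is $x\mapsto F(x)|_{X_0}$, and the $\chi_k$ extend to $X$ with the same norms. So these assumptions hold in $X$ as well.

Proposition 3.2 now provides $h$ and a bounded solution of (PP) which does not terminate. By Proposition 2.1(ii), it has no norm convergent subsequence. □

**Remark 3.7.** The function just constructed still satisfies the one-step conclusion of [17, Prop. 2.9]. Indeed, let $c$ be the point of $C$ nearest to $y$. Then $F(y-c)$ is normal to $C$ at $c$, so it belongs to $\mathbb R_+\partial h(c)$ by [17, Cor. 2.7]. As $0\in\partial h(c)$, we have $F(y-c)\in\lambda\partial h(c)$ for all large $\lambda$. Thus one long enough step reaches $C$ from any point. Nevertheless, Theorem 3.1 shows that when (i) fails, no sequence $(\lambda_n)$ fixed in advance works for all such constraints, however fast it grows.

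To summarize, for $h\in\Gamma(X)$ with $C$ nonempty and bounded, and for steps with infinite sum, the situation is the following.

| Space | (MRB) ⇒ termination | (MR) ⇒ (MRB) | (MR) ⇒ termination |
|---|---|---|---|
| finite dimensional | yes | yes | yes |
| infinite dimensional Hilbert | yes | no | yes |
| any other uniformly convex and uniformly smooth Banach space | yes | no | no |

Uniform convexity and uniform smoothness are used throughout Sections 3.2 and 3.3. We do not know whether the equivalence in Theorem 3.1 holds for all reflexive spaces.
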